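\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\begin{center}
{\Large\bf High-dimensional weighted mean regression with a majority of covariate-dependent outliers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
This paper develops a weighted mean regression for sparse linear models in which almost every observation may be an outlier. The errors are symmetric and unimodal, and each outlier has its error inflated by an unknown weight that may depend on the covariates. Let $n$ be the sample size, $p$ the dimension, $d$ the sparsity and $\alpha$ the fraction of regular observations. The oracle inequality of Li et al.\ (2023) allows at most about $n/\log(p+n)$ outliers. We give a polynomial-time estimator with error of order $\alpha^{-\nu}\{d\log(p+n)/n\}^{1/2}$ for $d\ge\log(e/\alpha)$, where $\alpha$ may vanish polynomially in $n$. The exponent is $\nu=5/6$ when the sizes of the outliers depend on the design, improving on the exponent $1$ known for the penalized Huber estimator. It is $\nu=5/2$ when their positions depend on the design as well. Both exponents are matched by lower bounds for low-degree polynomial tests when $n$ is below about $d^2$. Exhaustive search lowers the exponents to $2/3$, which is minimax optimal, and to $2$.

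\section{Introduction}

Outliers are a routine difficulty in regression, and they are hardest to handle when the covariates outnumber the observations. One line of research gives each observation a mean-shift parameter. She and Owen (2011) penalized these parameters to flag outliers. Dalalyan and Thompson (2019) and Minsker et al.\ (2022) obtained nearly optimal rates for sparse coefficients when a small fraction of the responses is altered. Sun et al.\ (2020) treated heavy-tailed errors by letting the threshold of the Huber loss grow with the sample size.

A second line gives each observation a weight in $(0,1]$ and estimates the weights together with the coefficients (Gao and Fang, 2016; Gao and Feng, 2018). Li et al.\ (2023) combined this device with the Huber loss and the Lasso. With $d$ nonzero coefficients, $q$ outliers and errors having $1+\delta$ moments, their Theorem 2 bounds the $L_2$-error by a multiple of
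\begin{equation}\label{old}
(d+q)^{1/2}\left\{\frac{\log(p+n)}{n}\right\}^{\min\{\delta/(1+\delta),\,1/2\}},
\qquad\text{provided } n\gtrsim(d+q)\log(p+n).
\end{equation}
Each outlier is charged as a free parameter, so the guarantee ends when $q$ reaches the order of $n/\log(p+n)$.

Far more outliers can be tolerated if the errors are symmetric. Suppose that each observation has a bounded error with probability at least $\alpha$. Then d'Orsi et al.\ (2021) showed that the penalized Huber estimator has error of order $\alpha^{-1}(d\log p/n)^{1/2}$ on well-spread designs, and that this is optimal under symmetry alone. For a common mean of normal observations with unknown variances, the factor $\alpha^{-1}$ improves to $\alpha^{-2/3}$ up to logarithms (Liang and Yuan, 2020; Compton and Valiant, 2024; Han et al., 2026). Recently, Compton and Schramm (2026) obtained the exponent $2/3$ in polynomial time for regression with symmetric unimodal errors, again up to logarithms. Their result is the closest to ours. It requires $p\le n$ and errors independent of the covariates. Maleki et al.\ (2026, Section 3.4.3) ask whether efficient algorithms reach the optimal rates in heterogeneous high-dimensional models.

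Independence excludes the heteroscedastic errors $\sigma(x_i)\tilde\varepsilon_i$ that motivate Li et al.\ (2023). We therefore allow the weights to depend on the design in an arbitrary way, and we allow $p\gg n$. For symmetric unimodal errors we replace \eqref{old} by a bound that involves $q$ only through $\alpha=1-q/n$. If the regular observations are chosen independently of the design, the exponent is $5/6$. Up to logarithms, the number of regular observations needed for consistency then drops from $n^{1/2}d^{1/2}$ to $n^{2/5}d^{3/5}$. If they too are chosen from the design, the exponent is $5/2$; we know of no earlier bound for this case as $\alpha\to0$. Exhaustive search does better in both cases, and we prove that low-degree polynomial tests do not. The evidence is thus that sparsity and covariate dependence together create a gap between statistical and computational limits.

Section 2 describes the model and the estimator. Section 3 states the oracle inequalities, the minimax rate and the computational lower bound. Section 4 concludes. The theorems are proved in Appendix A, and the running time is analysed in Appendix B.

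\section{Methodology}

We observe $(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$, $i=1,\dots,n$, with
\begin{equation}\label{model}
y_i=x_i^\top\beta^*+\xi_i,\qquad \xi_i=\varepsilon_i/w_i^*,\qquad 0<w_i^*\le1,
\end{equation}
where $\beta^*$ has at most $d$ nonzero entries. Thus the weighted residual $w_i^*(y_i-x_i^\top\beta^*)$ is the error $\varepsilon_i$, which is the role the true weights play in the proof of \eqref{old}. An unknown set $\cI$ of $m=n-q$ regular observations has $w_i^*=1$, and $\alpha=m/n$. The design matrix is denoted by $X$.

For $\gamma\in[0,1]$ and a bandwidth $h>0$, we use the loss
\begin{equation}\label{loss}
\cL_h(\beta)=\sum_{i=1}^n\rho\left(\frac{y_i-x_i^\top\beta}{h}\right),\qquad
\rho(z)=\tfrac12\log(1+z^2)+\gamma\sqrt{1+z^2}.
\end{equation}
Its first part is a penalized weighted least squares criterion with the weights profiled out, since
\[
\tfrac12\log(1+z^2)+\tfrac12=\min_{0<w\le1}\left\{\tfrac12(wz)^2+\tfrac12w^2-\log w\right\}.
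\]
Its second part is a smoothed absolute loss, which keeps a small influence for the observations that receive small weights.

\medskip
\noindent\textbf{Computational algorithm:}
Let $\Pi_s(v)$ keep the $s$ largest entries of $v$ in absolute value and set the others to zero. Let $\cB$ be the convex hull of the $2d$-sparse vectors of norm at most one, so that $\|v\|_2\le1$ and $\|v\|_1\le\sqrt{2d}$ on $\cB$. Stage $t$ of Algorithm 1 finds an approximate stationary point of $\cL_h$ on $\hb^{(t)}+r_t\cB$. The radius is then halved.

\begin{algorithm}[ht]
\caption{Stagewise weighted mean regression}
\begin{algorithmic}
\REQUIRE A $d$-sparse initial estimate $\hb^{(0)}$, a scale $\sigma>0$, a radius $R\ge\sigma$, $\kappa\ge2$, $\gamma\in[0,1]$.
\STATE Let $T=\lceil\log_2(R\sqrt n/\sigma)\rceil$ and $r_t=2^{-t}R$.
\FOR{$t=0,\dots,T-1$}
\STATE $r\leftarrow r_t$, \ $h\leftarrow\max\{\sigma,\kappa r_t\}$, \ $\beta\leftarrow\hb^{(t)}$
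\LOOP
\STATE $g\leftarrow\nabla\cL_h(\beta)$, \ $\beta'\leftarrow\hb^{(t)}-r\,\Pi_{2d}(g)/\|\Pi_{2d}(g)\|_2$, \ $\Gamma\leftarrow g^\top(\beta-\beta')$ \ (with $0/0=0$)
\STATE If $\Gamma\le r^2/h^2$, leave the loop.
\STATE $\beta\leftarrow\beta+\min\{1,\ \Gamma h^2/(2\|X(\beta'-\beta)\|_2^2)\}\,(\beta'-\beta)$
\ENDLOOP
\STATE $\hb^{(t+1)}\leftarrow\Pi_d(\beta)$
\ENDFOR
\STATE Output $\hb=\hb^{(T)}$.
\end{algorithmic}
\end{algorithm}

The point $\beta'$ minimizes $g^\top b$ over $b\in\hb^{(t)}+r\cB$. On leaving the inner loop we therefore have
\begin{equation}\label{stat}
\nabla\cL_h(\beta)^\top(\beta-b)\le r^2/h^2\qquad\text{for all } b\in\hb^{(t)}+r\cB .
\end{equation}
Since $\Pi_d(\beta)$ is a nearest $d$-sparse vector to $\beta$, we have $\|\Pi_d(\beta)-b\|_2\le2\|\beta-b\|_2$ for every $d$-sparse $b$. Hence stage $t$ moves the estimate by at most $2r_t$, and for any data
\begin{equation}\label{move}
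\|\hb-\hb^{(t)}\|_2\le4r_t,\qquad 0\le t\le T.
\end{equation}

\noindent\textbf{Remark 1.} Shrinking the bandwidth of a nonconvex loss is the graduated non-convexity of Blake and Zisserman (1987), and Compton and Schramm (2026) also work over many bandwidths. Restarting on shrinking sets follows Agarwal et al.\ (2012). The inner loop is the Frank--Wolfe method, and bounding the error of all local stationary points is in the spirit of Loh (2017). The main new ingredient is Lemma 3, which bounds the curvature of the loss below by the cube of the variance of its score, whatever the dependence on the design.

\medskip
\noindent\textbf{Selection of tuning parameters:}
One may take $\hb^{(0)}=0$ and any bound $R$ on $\|\beta^*\|_2$, because $R$ enters only through $T$. The scale $\sigma$ bounds the median absolute error of the regular observations. In the two covariate-dependent settings below, the choice $\gamma=0$ and $\kappa=C_0\sqrt{\log(en)}$, with a constant $C_0$, requires no knowledge of the number of outliers.

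\section{Theoretical results}

\subsection{Non-asymptotic oracle inequalities}

A variable is called symmetric unimodal if it has the law of $AU$, where $U$ is uniform on $[-1,1]$ and $A\ge0$ is independent of $U$. By Khinchine's theorem this covers all symmetric densities that are nonincreasing on $(0,\infty)$. Let $\cF$ be the $\sigma$-field generated by $X$, $w^*$ and $\cI$. We impose the following conditions.

\medskip
C1. The $x_i$ are i.i.d. For some $M\ge1$, all unit vectors $v$ and all $u>0$,
\[
\E\exp\{(x_i^\top v)^2/M^2\}\le2,\qquad \PP(|x_i^\top v|\le u)\le Mu .
\]

C2. Given $\cF$, the $\varepsilon_i$ are independent and symmetric unimodal, and $\PP(|\varepsilon_i|\le\sigma\mid\cF)\ge1/2$ for $i\in\cI$.

C3. After the data are generated, up to $q_0\ge0$ responses may be replaced by arbitrary values, chosen with knowledge of the whole sample.

\medskip
\noindent We distinguish three settings, each contained in the next.
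\begin{itemize}
\item[(I)] The triple $(w^*,\cI,\varepsilon)$ is independent of $X$.
\item[(II)] The set $\cI$ is independent of $X$. The other weights and all the error laws may depend on $X$ and $\beta^*$ arbitrarily.
\item[(III)] The set $\cI$ may also depend on $X$ and $\beta^*$ arbitrarily.
\end{itemize}

\noindent\textbf{Remark 2.} Condition C1 holds for Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity. Condition C2 needs no moments and covers normal, Student and Cauchy errors, but it restricts the shape of the errors, which Li et al.\ (2023) do not. Some restriction is unavoidable when $q\ge n/2$. Under moment conditions alone, the error of an outlier can be recentred on an event of negligible probability and its moments absorbed into $w_i^*$. Then $m$ outliers can imitate regular observations from a different coefficient vector.

\medskip
Put $L=\log(p+n)$ and $k=\{d+\log(e/\alpha)\}L$. The exponent $\nu$, the effective number $m_1$ of regular observations, and the admissible $\gamma$ are as follows.
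\begin{center}
\begin{tabular}{cccc}
\toprule
Setting & $\nu$ & $m_1$ & $\gamma$\\
\midrule
(I) & $2/3$ & $\alpha n$ & $\gamma=\alpha^{1/3}$\\
(II) & $5/6$ & $\alpha n$ & $0\le\gamma\le\alpha^{1/6}$\\
(III) & $5/2$ & $\alpha^3n$ & $0\le\gamma\le\alpha^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Define
\[
\zeta=\alpha^{-\nu}\sqrt{\frac kn}+\frac{q_0\sqrt{\log(en/q_0)}}{m_1},
\]
where the last term is zero if $q_0=0$. Throughout, $c,C,C_0,C_1,\dots$ are positive constants depending only on $M$, and $c$ and $C$ may change from line to line.

\medskip
\noindent{\bf Theorem 1.} {\it Assume C1--C3, and take $\nu$, $m_1$ and $\gamma$ from the table. Suppose that $\|\hb^{(0)}-\beta^*\|_2\le R$, $\kappa\ge C_0\sqrt{\log(e/\alpha)}$ and $\kappa\zeta\le c$. With probability at least $1-(T+1)(p+n)^{-2}$, Algorithm 1 uses $O(Tn^{7/2}p)$ arithmetic operations and returns a $d$-sparse vector with
\[
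\|\hb-\beta^*\|_2\le C\sigma\zeta,\qquad \|\hb-\beta^*\|_1\le C\sigma\sqrt d\,\zeta .
\]}

For $q\le n/2$ and $q_0=0$, Theorem 1 gives the error $C\sigma(dL/n)^{1/2}$ as soon as $n\ge CdL$. Both the term $q$ and the moment-dependent exponent of \eqref{old} have disappeared. The theorem stays informative when $q=n-o(n)$. Up to logarithms, it gives consistency once $m$ exceeds $n^{1/4}d^{3/4}$, $n^{2/5}d^{3/5}$ and $n^{4/5}d^{1/5}$ in the three settings. Setting (I) is a sparse counterpart of the result of Compton and Schramm (2026), and settings (II) and (III) are our main contribution. The term in $q_0$ shows that mean-shift outliers may be present at the same time.

The exponent $5/6$ has a simple source. Suppose the outliers in a slab $|x^\top v|\le\omega$ have errors of ordinary size. They add about $n\omega$ to the variance of every coordinate of the score, but only about $n\omega^3$ to the curvature along $v$. For $\omega=\alpha^{1/3}$ the curvature remains of order $m$, and the error becomes $(kn\omega)^{1/2}/m=\alpha^{-5/6}(k/n)^{1/2}$. The proof shows that no configuration is worse.

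\medskip
\noindent\textbf{Remark 3.} The initial estimate may depend on the data. By \eqref{move}, the output is within $5R$ of $\beta^*$ whenever $\hb^{(0)}$ is within $R$, with no assumption at all. A pilot guarantee obtained under moment conditions is therefore retained, up to a constant, even if C2 fails.

\medskip
\noindent\textbf{Remark 4.} Li et al.\ (2023) also state \eqref{old} for the weights of the outliers. That part has no counterpart in model \eqref{model}, because each weight affects one observation. For standard normal errors, the values $w_1^*=1/2$ and $w_1^*=1/4$ give laws at total variation distance below $0.4$, by Pinsker's inequality. Under one of them, any estimator misses $w_1^*$ by at least $1/8$ with probability at least $0.3$.

\subsection{Minimax rate}

We next drop the requirement of polynomial time. Let $\widetilde\beta$ be the output of Algorithm 1 when each stage is replaced by exact minimization of $\cL_h$ over the $d$-sparse vectors within distance $r_t$ of the current estimate.

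\medskip
\noindent{\bf Theorem 2.} {\it Assume C1--C2 and $q_0=0$. Take $\gamma=(m_1/n)^{1/3}$ and put
\[
\zeta_*=\gamma^{-2}\sqrt{dL/n}=
\begin{cases}
\alpha^{-2/3}\sqrt{dL/n}&\text{in settings (I) and (II)},\\
\alpha^{-2}\sqrt{dL/n}&\text{in setting (III)}.
\end{cases}
\]
Suppose that $\|\hb^{(0)}-\beta^*\|_2\le R$, $\kappa\ge C_0\sqrt{\log(e/\alpha)}$ and $\kappa\zeta_*\le c$. Then $\|\widetilde\beta-\beta^*\|_2\le C\sigma\zeta_*$ with probability at least $1-(T+1)(p+n)^{-2}$. If $d=p$, the same bound holds for Algorithm 1 itself.}

\medskip
The matching lower bound adapts the two-variance construction of Liang and Yuan (2020) to sparse coefficients. Compton and Schramm (2026) give a version without sparsity.

\medskip
\noindent{\bf Theorem 3.} {\it Let $x_i\sim N(0,I_p)$, $p\ge Cd$, $m\ge6$ and $r=c\sigma\alpha^{-2/3}\{d\log(p/d)/n\}^{1/2}$. For every estimator there is a law in setting (I), with normal errors, $q_0=0$ and $\|\beta^*\|_2=2r$, under which the $L_2$-error is at least $r$ with probability at least $1/2$.}

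\medskip
Suppose $\log(p+n)\asymp\log(p/d)$. Under the conditions of Theorem 2, the minimax rate in settings (I) and (II) is then $\sigma\alpha^{-2/3}(dL/n)^{1/2}$. So dependence of the outlier sizes on the design has no statistical cost. By the last assertion of Theorem 2, it has no computational cost either in the absence of sparsity.

\subsection{Computational lower bound}

We now compare Theorem 1 with what low-degree polynomials can do. Put $\omega=\alpha^{1/3}$ in setting (II) and $\omega=4\alpha$ in setting (III).

\medskip
\noindent{\bf Theorem 4.} {\it Let $x_i\sim N(0,I_p)$, $\alpha\le1/8$ and $p\ge d^3$. Consider setting (II) or (III), with $\nu=5/6$ or $\nu=5/2$ respectively, and put
\[
r=c\sigma\min\left\{1,\ \alpha^{-\nu}\sqrt{d\log p/n}\right\}.
\]
There are two laws $\PP_0$ and $\PP_1$ of $(X,y)$ with the following properties.

(1) Each is within total variation distance $n^{-1}+e^{-m/4}$ of a mixture of laws from that setting with i.i.d.\ normal errors and $q_0=0$. In the first mixture $\beta^*=0$, and in the second $\|\beta^*\|_2=r$.

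(2) Let $1\le D\le\min\{d/2,\ c\,d^2\log p/(n\omega)\}$. Let $f(X,y)\in L^2(\PP_0)$ be a polynomial of degree at most $D$ in $X$ whose coefficients are arbitrary functions of $y$. Then
\[
|\E_1f-\E_0f|\le Cp^{-1/12}\sqrt{\operatorname{Var}_0f}.
\]}

An estimator with error below $r/2$ would tell the two laws apart by checking whether $\|\hb\|_2>r/2$. Part (2) says that no polynomial of degree $D$ separates them, and $D$ can be a power of $d$ when $n\omega\le d^{2-a}$ for some $a>0$. Such a statement is the usual evidence that no polynomial-time test exists (Kunisky et al., 2019), although it is not a proof of that. If $d\ge\log(e/\alpha)$ and $\log n\lesssim\log p$, then $r$ agrees up to a constant with the bound of Theorem 1 for $q_0=0$.

For example, take $n=d^2$, $p=d^3$ and $\alpha=d^{-11/20}$ in setting (II), and ignore logarithms. The bound \eqref{old} does not apply, and the exponent $1$ gives the divergent bound $d^{1/20}$. Algorithm 1 has error $d^{-1/24}$, which Theorem 4 matches up to degree $d^{11/60}$. The minimax error is $d^{-2/15}$.

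The proof uses the hidden-direction method of Diakonikolas et al.\ (2017). The observations with small errors have little variance along an unknown sparse direction. Such negative spikes were linked to the hardness of sparse regression with ill-conditioned designs by Kelner et al.\ (2024) and Buhai et al.\ (2024). Here the design is isotropic, and the spike is created by the weights.

\section{Conclusions}

A stagewise weighted mean regression estimates sparse coefficients in polynomial time when only a polynomially small fraction of the sample is regular and the outliers depend on the covariates. Its error grows as $\alpha^{-5/6}$ when the sizes of the outliers depend on the design, and as $\alpha^{-5/2}$ when their positions do too. Both exponents are matched by low-degree lower bounds, and both are improved by exhaustive search.

Several questions remain. In setting (III) we only locate the minimax exponent between $2/3$ and $2$. Theorem 4 does not apply once $n\omega$ exceeds the order of $d^2\log p$, and better efficient estimators may exist there. Our results are theoretical, and they do not cover corrupted covariates.

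\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. {\it NeurIPS}.
\item Blake, A. and Zisserman, A. (1987). {\it Visual Reconstruction}. MIT Press.
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. {\it COLT}.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. {\it STOC}.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. {\it NeurIPS}.
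\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it FOCS}.
\item d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
\item Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
\item Gao, X. and Fang, Y. (2016). Penalized weighted least squares for outlier detection and robust regression. arXiv:1603.07427.
\item Gao, X. and Feng, Y. (2018). Penalized weighted least absolute deviation regression. {\it Statistics and Its Interface} 11.
\item Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
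\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. {\it COLT}.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Lacoste-Julien, S. (2016). Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Li, J., Kong, L., Jiang, B. and Tu, W. (2023). High-dimensional outlier detection and variable selection via adaptive weighted mean regression. arXiv:2306.13850.
\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. {\it COLT}.
\item Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. {\it Annals of Statistics} 45.
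\item Maleki, A., Sen, S., Balakrishnan, S., et al.\ (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.
\item Mendelson, S. (2015). Learning without concentration. {\it Journal of the ACM} 62.
\item Minsker, S., Ndaoud, M. and Wang, L. (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
\item She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. {\it Journal of the American Statistical Association} 106.
\item Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. {\it Journal of the American Statistical Association} 115.
\end{list}}

\appendix
\section{Proof of Theorems}

Write $K(z)=(1+z^2)^{-1}$ and $\psi(z)=\rho'(z)=zK(z)+\gamma z\sqrt{K(z)}$. Direct calculation gives
\begin{equation}\label{psi}
|\psi|\le\min\{3/2,\ \sqrt K+\gamma\},\qquad |\psi'|\le2K,\qquad K(z+t)\le4K(z)\ \text{ for }|t|\le1 .
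\end{equation}
Let $\cB_0=\{v\in\cB:\|v\|_2\ge1/8\}$, and let $\|\cdot\|_{L^u}$ denote the $L^u$-norm of a random variable. The conditions of Theorems 1 and 2 both imply
\begin{equation}\label{size}
dL\le c_0\,n\,(m_1/n)^{4/3}\le c_0m_1,
\end{equation}
where $c_0$ is as small as we wish once the constant $c$ in those theorems is small. In particular, $m_1$ exceeds any prescribed constant. We assume \eqref{size} until the end of the proof of Theorem 2.

We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. Suppose $(f_i,\Lambda_i,x_i)$ are independent over $i$, and $f_i$ is a $\Lambda_i$-Lipschitz function with $f_i(0)=0$. If $e_i$ are independent random signs and $u\ge1$, then
\begin{equation}\label{contr}
\Big\|\sup_{v\in\cB}\Big|\sum_i\{f_i(x_i^\top v)-\E f_i(x_i^\top v)\}\Big|\Big\|_{L^u}
\le4\Big\|\sup_{v\in\cB}\Big|\sum_ie_i\Lambda_ix_i^\top v\Big|\Big\|_{L^u}.
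\end{equation}

\medskip
\noindent{\bf Lemma 1.} {\it Let $Z=AU$ be symmetric unimodal, and put $a=\E K(Z)$ and $b=\E K(A)$.

(1) $\E K(Z+t)\le a$ for all $t$.

(2) $b\ge a^2/3$. If $\PP(|Z|\le1)\ge1/2$, then $a\ge1/4$ and $b\ge1/48$.

(3) $t\,\E\psi(Z+t)\ge(b+\gamma a)t^2/8$ for $|t|\le1$.}

\medskip
\noindent{\bf Proof.} Condition on $A$, treating $A=0$ by continuity. The integral of $K$ over an interval of length $2A$ is largest when the interval is centred at zero, which gives (1).

Next, $\E\{K(AU)\mid A\}=\arctan(A)/A\le(\pi/2)\sqrt{K(A)}$, because $x/\sin x\le\pi/2$ on $(0,\pi/2]$. Hence $a\le(\pi/2)\E\sqrt{K(A)}\le(\pi/2)\sqrt b$. Since $K\ge1/2$ on $[-1,1]$, (2) follows.

For (3) we may take $t\in[0,1]$. Using $\log x\ge1-1/x$,
\begin{align*}
\E\{\psi(AU+t)\mid A\}
&=\frac1{4A}\log\frac{1+(A+t)^2}{1+(A-t)^2}+\frac{2\gamma t}{\sqrt{1+(A+t)^2}+\sqrt{1+(A-t)^2}}\\
&\ge t\big\{K(A+t)+\gamma\sqrt{K(A+t)}\big\}\ge t\big\{K(A)/4+\gamma\sqrt{K(A)}/2\big\}.
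\end{align*}
Take expectations and use $\E\sqrt{K(A)}\ge2a/\pi$. \hfill$\square$

\medskip
\noindent{\bf Lemma 2.} {\it Under C1, each of the following holds with probability at least $1-(p+n)^{-3}$.

(1) For all $J\subset\{1,\dots,n\}$ with $|J|=j\ge1$ and all $v\in\cB$, $\ \sum_{i\in J}(x_i^\top v)^2\le C\{j\log(en/j)+dL\}$.

(2) For all such $J$ and all sets $S$ of $d$ coordinates, $\ \sum_{i\in J}\|x_{i,S}\|_2^2\le C\{jd+j\log(en/j)+dL\}$.

(3) For all $v\in\cB_0$ and $u\ge(dL/n)^{1/4}$, $\ \#\{i:|x_i^\top v|\le u\}\le C_1nu$, where $C_1\ge1$.

(4) For given $\lambda_i\in[0,1]$ independent of $X$ with $\sum_i\lambda_i\ge CdL$, and all $v\in\cB_0$,
\[
\sum_i\lambda_i\min\{(x_i^\top v)^2,1\}\ge c\sum_i\lambda_i.
\]}

\noindent{\bf Proof.} For fixed $J$ and a unit vector $v$, C1 and Markov's inequality give $\sum_{i\in J}(x_i^\top v)^2\le M^2(j+z)$ with probability at least $1-e^{-z}$. Take a union bound over $j$, over the at most $(en/j)^j$ sets $J$, and over $1/2$-nets of the unit spheres of all $2d$-dimensional coordinate subspaces. These nets have $e^{CdL}$ points in total. The seminorm $\{\sum_{i\in J}(x_i^\top v)^2\}^{1/2}$ is at most twice its maximum over the nets on all of $\cB$, by convexity. This proves (1).

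A $1/2$-net with $5^d$ points gives $\E\exp\{\|x_{i,S}\|_2^2/(4M^2)\}\le2\cdot5^d$. Markov's inequality and a union bound over $j$, $J$ and $S$ then prove (2).

Parts (3) and (4) use the small-ball method of Mendelson (2015). Let $g$ be $2$-Lipschitz, and apply \eqref{contr} to $\lambda_i\{g-g(0)\}$ with moment order $5L$. Each coordinate of $\sum_ie_i\lambda_ix_i$ has $L^{5L}$-norm at most $C(L\sum_i\lambda_i^2)^{1/2}$. Also $p^{1/(5L)}\le e$, and $\|v\|_1\le\sqrt{2d}$ on $\cB$. So with probability at least $1-(p+n)^{-5}$,
\[
\sup_{v\in\cB}\Big|\sum_i\lambda_i\{g(x_i^\top v)-\E g(x_i^\top v)\}\Big|\le C\Big(dL\sum_i\lambda_i\Big)^{1/2}.
\]
For (4), take $g(s)=\min\{s^2,1\}$, for which C1 gives $\E g(x_i^\top v)\ge c$ on $\cB_0$. For (3), take $\lambda_i=1$ and $g(s)=(2u-|s|)_+\ge u1\{|s|\le u\}$. Then $\E g(x_i^\top v)\le32Mu^2$ on $\cB_0$, so the count is at most $32Mnu+C\sqrt{ndL}/u\le Cnu$. A union bound over dyadic $u\in[(dL/n)^{1/4},1]$ and monotonicity in $u$ finish the proof. \hfill$\square$

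\medskip
From now on we work on the events (1)--(3) of Lemma 2. In settings (I) and (II) we add event (4) with $\lambda_i=1\{i\in\cI\}$. These events belong to $\cF$. Fix $h\ge\sigma$, and let $a_i$ and $b_i$ be the quantities of Lemma 1 for the law of $\xi_i/h$ given $\cF$. Put
\[
N=\sum_ia_i,\qquad H=\inf_{v\in\cB_0}\sum_i(b_i+\gamma a_i)\min\{(x_i^\top v)^2,1\}.
\]
By C2 and Lemma 1(2), $N\ge m/4$. In setting (I) the $a_i$ are independent of $X$, and we also add event (4) with $\lambda_i=a_i$.

\medskip
\noindent{\bf Lemma 3.} {\it In every setting, $H\ge cN^3/n^2$ whenever $N/n\ge2C_1(dL/n)^{1/4}$, and $H\ge cm_1$. In setting (I), also $H\ge c\gamma N$.}

\medskip
\noindent{\bf Proof.} Fix $v\in\cB_0$, and put $s_i=\min\{|x_i^\top v|,1\}$ and $u=N/(2C_1n)$. By Lemma 2(3), $\#\{i:s_i\le u'\}\le C_1nu'$ for every $u'\ge u$; for $u'\ge1$ this is trivial. Since $a_i\le1$, it follows that $\sum_{s_i>u}a_i\ge N/2$. It also follows that
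\[
\sum_{s_i>u}s_i^{-2}\le\sum_{l\ge0}(2^lu)^{-2}\,C_1n\,2^{l+1}u=4C_1n/u .
\]
The Cauchy--Schwarz inequality and $a_i^2\le3b_i$ now give
\[
\frac{N^2}4\le\Big(\sum_{s_i>u}s_i^{-2}\Big)\Big(\sum_ia_i^2s_i^2\Big)\le\frac{12C_1n}{u}\sum_ib_is_i^2 ,
\]
which is the first claim. In setting (III), \eqref{size} reads $dL/n\le c_0\alpha^4$, so the first claim applies and $N\ge m/4$ gives $H\ge c\alpha^3n$. In settings (I) and (II), $H\ge cm$ follows from Lemma 2(4), because $b_i\ge1/48$ on $\cI$. The last claim is Lemma 2(4) with $\lambda_i=a_i$. \hfill$\square$

\medskip
For a radius $r$ and $\Delta\in2r\cB$, write $\eta=r/h$ and $t_i=x_i^\top\Delta/h$. Let $\bar t$ denote $t$ clipped to $[-1,1]$. If $\eta\le1/2$ and $\Delta\in2r\cB_0$, then
\begin{equation}\label{W}
W(\Delta):=\sum_i(b_i+\gamma a_i)\bar t_i^{\,2}\ge4\eta^2H .
\end{equation}

\noindent{\bf Lemma 4.} {\it If $C_0$ is large, $c_0$ is small and $h\ge C_0r\sqrt{\log(e/\alpha)}$, then $\sum_{|t_i|>1}t_i^2\le\eta^2H/12$ for all $\Delta\in2r\cB$.}

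\medskip
\noindent{\bf Proof.} Call the sum $\Sigma$ and let $j$ be its number of terms, so that $j\le\Sigma$. Put $j_0=\delta_0\alpha^4n$ with a small constant $\delta_0$. The function $x\log(en/x)$ increases on $(0,n]$ and $\log(en/x)$ decreases, so $j\log(en/j)\le(j+j_0)\log(en/j_0)$. Lemma 2(1) gives
\[
\Sigma\le C\eta^2\{(\Sigma+j_0)\log(en/j_0)+dL\}.
\]
For $C_0$ large in terms of $\delta_0$, we have $C\eta^2\log(en/j_0)\le1/2$. Using $x\log(e/x)\le Cx^{3/4}$ on $(0,1]$, we obtain
\[
\Sigma\le C\eta^2(\delta_0^{3/4}\alpha^3n+dL)\le C\eta^2(\delta_0^{3/4}+c_0)m_1.
\]
Since $H\ge cm_1$, it suffices to take $\delta_0$ and $c_0$ small. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 1.} The condition $\kappa\zeta\le c$ gives $k\le c^2\alpha^{2\nu}n$, $L\le m$ and $q_0\le m$. Fix a stage with $\eta=r/h\ge C_2\zeta$, where $C_2$ is chosen below. We show that, with conditional probability at least $1-(p+n)^{-3}$ given $\cF$,
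\begin{equation}\label{goal}
G(\Delta):=\nabla\cL_h(\beta^*+\Delta)^\top\Delta>\eta^2\qquad\text{for all }\Delta\in2r\cB_0 .
\end{equation}
Expectations in Steps 1--3 are conditional on $\cF$.

\smallskip
{\it Step 1: reduction to bounded terms.} Without replaced responses, $G(\Delta)=\sum_i\psi(t_i-\xi_i/h)t_i$. Let $J$ be the set of replaced responses and put $\bar q=q_0\sqrt{\log(en/q_0)}$. By \eqref{psi}, the Cauchy--Schwarz inequality and Lemma 2(1), the replacement changes $G$ by at most
\[
3\sum_{i\in J}|t_i|\le C\eta\big(\bar q+\sqrt{q_0dL}\big)\le C\eta\big(\bar q+\sqrt{kN}\big).
\]
Put $f_i(t)=\psi(\bar t-\xi_i/h)\,\bar t$. Replacing each term by $f_i(t_i)$ changes the sum by at most $3\sum_{|t_i|>1}t_i^2\le\eta^2H/4$, by Lemma 4. By Lemma 1(3) and \eqref{W}, $\sum_i\E f_i(t_i)\ge\eta^2H/2$. Hence
\begin{equation}\label{G}
G(\Delta)\ge\eta^2H/4-\Xi-C\eta\big(\bar q+\sqrt{kN}\big),\qquad
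\Xi=\sup_{\Delta\in2r\cB}\Big|\sum_i\{f_i(t_i)-\E f_i(t_i)\}\Big| .
\end{equation}

{\it Step 2: the fluctuation.} By \eqref{psi}, $f_i$ has Lipschitz constant at most $\gamma+6\sqrt{K(\xi_i/h)}\le12\sqrt{\lambda_i}$, where
\[
\lambda_i=\{\gamma^2+K(\xi_i/h)\}/2\in[0,1].
\]
Let $u=3L$ and $g=\sum_ie_i\sqrt{\lambda_i}\,x_i$. Then \eqref{contr} gives $\|\Xi\|_{L^u}\le C\eta\|\sup_{v\in\cB}|g^\top v|\|_{L^u}$.

Condition also on the $\xi_i$. Put $V_l=\sum_i\lambda_ix_{il}^2$. Let $S$ index the $d$ largest $V_l$, and let $V=\sum_{l\in S}V_l$, so that $V_l\le V/d$ outside $S$. Khintchine's inequality gives $\|g_l\|_{L^u}\le\sqrt{uV_l}$. Moreover,
\[
\sup_{v\in\cB}|g^\top v|\le\|g_S\|_2+\sqrt{2d}\,\max_{l\notin S}|g_l| .
\]
By Minkowski's inequality for the first term, and $p^{1/u}\le e$ for the second, the right side has conditional $L^u$-norm at most $C\sqrt{LV}$.

Let $j=\min\{n,\ m+\lceil\sum_i\lambda_i\rceil\}$. Since $V=\sum_i\lambda_i\|x_{i,S}\|_2^2$ with $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\le j$, the quantity $V$ is at most the sum of the $j$ largest $\|x_{i,S}\|_2^2$. As $j\ge m\ge L$, Lemma 2(2) gives $LV\le C(jk+dL^2)\le Cjk$.

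Finally, $\E\exp\{\sum_iK(\xi_i/h)\}\le e^{2N}$, so $\|\sum_iK(\xi_i/h)\|_{L^u}\le C(N+u)$. Since $u\le3m\le12N$, we get $\|j\|_{L^u}\le C(N+\gamma^2n)$. Markov's inequality now shows that, with probability at least $1-(p+n)^{-3}$,
\begin{equation}\label{Xi}
\Xi\le C\eta\sqrt{k(N+\gamma^2n)} .
\end{equation}

{\it Step 3: the exponents.} Put $\theta=N/n$. We claim that
\begin{equation}\label{ratio}
H/n\ge c\,\alpha^{\nu}\sqrt{\theta+\gamma^2}.
\end{equation}
In setting (I), $\alpha=\gamma^3$, and Lemma 3 gives $H/n\ge c\gamma(\gamma^2+\theta)\ge c\gamma^2\sqrt{\theta+\gamma^2}$.

In setting (II) with $\theta\le\alpha^{1/3}$, we have $H/n\ge c\alpha$ and $\sqrt{\theta+\gamma^2}\le\sqrt2\,\alpha^{1/6}$.

In the remaining cases $\theta\ge\theta_0$, where $\theta_0=\alpha^{1/3}$ in setting (II) and $\theta_0=\alpha/4$ in setting (III). Then $\gamma^2\le4\theta$, and \eqref{size} gives $\theta_0\ge2C_1(dL/n)^{1/4}$. Lemma 3 yields
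\[
H/n\ge c\theta^3\ge c\,\theta_0^{5/2}\sqrt{\theta+\gamma^2},
\]
and $\theta_0^{5/2}\ge\alpha^\nu/32$. This proves \eqref{ratio}.

Combining \eqref{G}--\eqref{ratio} with $H\ge cm_1$ gives $G(\Delta)\ge\eta^2H/4-C\eta\zeta H$. For large $C_2$ this is at least $\eta^2H/8$, which exceeds $\eta^2$ because $m_1$ is large. Thus \eqref{goal} holds.

\smallskip
{\it Step 4: induction over the stages.} The radii and bandwidths are deterministic. So the design events and \eqref{goal}, at all stages with $\eta\ge C_2\zeta$, hold together with probability at least
\[
1-(4+2T)(p+n)^{-3}\ge1-(T+1)(p+n)^{-2}.
\]
At stage $t$ we have $\eta=\min\{r_t/\sigma,1/\kappa\}$, and $1/\kappa\ge C_2\zeta$ if $c$ is small. Let $t^*$ be the first $t$ with $r_t<C_2\sigma\zeta$. Then $t^*\le T$, since $r_T\le\sigma/\sqrt n$.

Suppose that $t<t^*$ and $\|\hb^{(t)}-\beta^*\|_2\le r_t$. The difference is $2d$-sparse, so $\beta^*\in\hb^{(t)}+r_t\cB$. The last iterate $\beta$ of the stage therefore has $\Delta=\beta-\beta^*\in2r_t\cB$, and $G(\Delta)\le\eta^2$ by \eqref{stat}. By \eqref{goal}, $\|\Delta\|_2<r_t/4$. Hence $\|\hb^{(t+1)}-\beta^*\|_2\le r_{t+1}$.

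By induction and \eqref{move}, $\|\hb-\beta^*\|_2\le5r_{t^*}\le5C_2\sigma\zeta$. The $L_1$ bound follows because $\hb-\beta^*$ is $2d$-sparse. The running time is bounded in Appendix B. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 2.} Fix a stage with $\eta\ge C_2\zeta_*$, and condition on $\cF$. Let $\mathcal D$ be the set of $2d$-sparse $\Delta$ with $r/4\le\|\Delta\|_2\le2r$. Then $\mathcal D\subset2r\cB_0$. For fixed $\Delta\in\mathcal D$, put
\[
F_i=\rho(\xi_i/h-\bar t_i)-\rho(\xi_i/h).
\]
Write $F_i$ as an integral of $\psi$. Then \eqref{psi}, Lemma 1(3), Jensen's inequality and Lemma 1(1) give
\begin{equation}\label{three}
|F_i|\le3/2,\qquad \E F_i\ge(b_i+\gamma a_i)\bar t_i^{\,2}/16,\qquad \E F_i^2\le2(a_i+\gamma^2)\bar t_i^{\,2}.
\end{equation}
With $W=W(\Delta)$, Lemma 2(1) gives $\sum_i\E F_i^2\le2W/\gamma+C\gamma^2n\eta^2$. This bound is specific to the direction $\Delta$, which is the source of the gain over Theorem 1.

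For each support, choose a net of the corresponding part of $\mathcal D$ with mesh $r/n^2$. The nets have $e^{CdL}$ points in total. By Bernstein's inequality, with probability at least $1-(p+n)^{-3}$, every net point satisfies
\begin{align*}
\sum_iF_i&\ge\frac W{16}-C\sqrt{dL(W/\gamma+\gamma^2n\eta^2)}-CdL\\
&\ge\frac W{32}-\frac{CdL}{\gamma}-C\gamma\eta\sqrt{ndL}
\ \ge\ \frac{\eta^2H}8-Cm_1(\zeta_*^2+\eta\zeta_*).
\end{align*}
The last step uses \eqref{W}, $m_1=\gamma^3n$ and $dL=\zeta_*^2\gamma^4n$.

By Lemma 2(1), passing from a net point to a nearby point of $\mathcal D$ changes $\sum_iF_i$ by at most $C\eta/n\le C\eta^2$. Removing the clipping changes it by at most $\frac32\sum_{|t_i|>1}t_i^2$. The proof of Lemma 4 makes this last sum an arbitrarily small multiple of $\eta^2H$, by adjusting $C_0$ and $c_0$; we make the change at most $\eta^2H/32$. Since $H\ge cm_1$ and $m_1$ is large, for large $C_2$ we obtain
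\[
\cL_h(\beta^*+\Delta)-\cL_h(\beta^*)\ge\eta^2H/16>0\qquad\text{for all }\Delta\in\mathcal D.
\]
If the current estimate is within $r$ of $\beta^*$, then $\beta^*$ is feasible, and every minimizer is within $r/4$ of $\beta^*$. Step 4 of the preceding proof now applies with $\zeta_*$ in place of $\zeta$.

If $d=p$, then $\mathcal D=2r\cB_0$. The variables $f_i(t_i)$ of Step 1 also satisfy \eqref{three}, and each $f_i$ is $12$-Lipschitz. The same argument therefore proves \eqref{goal} for $\eta\ge C_2\zeta_*$, and Step 4 applies to Algorithm 1. \hfill$\square$

\medskip
In the two lower bounds we take $\sigma=1$ by scaling, and we use the following prior. Form $d$ disjoint blocks of $\ell=\lfloor p/d\rfloor$ coordinates. Let $v$ have the entry $d^{-1/2}$ at one uniformly chosen coordinate of each block, and zeros elsewhere. For two independent copies, $v^\top v'=B/d$ with $B\sim\mathrm{Bin}(d,1/\ell)$.

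The weights below equal one independently with probability at least $2\alpha$. By Chernoff's bound, fewer than $m$ of them equal one with probability at most $e^{-m/4}$. On that event we reset all weights to one. This places the law in the model and changes it by at most $e^{-m/4}$ in total variation.

\medskip
\noindent{\bf Proof of Theorem 3.} Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and let $\varepsilon_i\sim N(0,1)$. If $\alpha\le1/8$, take $w_i^*=1$ with probability $2\alpha$ and $w_i^*=1/\tau$ otherwise, where $\tau=\alpha^{-2/3}$. The $\xi_i$ have density $f=2\alpha\varphi_1+(1-2\alpha)\varphi_\tau$, whose Fisher information satisfies
\[
I_f=\int\frac{f'^2}{f}\le\frac{8\alpha^2}{1-2\alpha}\int\frac{\varphi_1'^2}{\varphi_\tau}+\frac2{\tau^2}\le C(\alpha^2\tau+\tau^{-2})\le C\alpha^{4/3}.
\]
If $\alpha>1/8$, take all weights equal to one. Again $I_f\le C\alpha^{4/3}$.

Let $\beta^*=2rv$, so that $Z=x_i^\top\beta^*\sim N(0,4r^2)$ for every $v$. For each $y$, the Gaussian logarithmic Sobolev inequality gives
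\[
\E\left[f(y-Z)\log\frac{f(y-Z)}{\E f(y-Z)}\right]\le2r^2\,\E\frac{f'(y-Z)^2}{f(y-Z)} .
\]
Integrate over $y$. The left side becomes the Kullback--Leibler divergence of the law of $(x_i,y_i)$ given $v$ from the product of its marginals, and this product does not depend on $v$. So the mutual information between $v$ and the sample is at most $2nr^2I_f$.

Let $\pi_0$ be the largest prior mass of an open ball of radius $1/2$. Then $\pi_0^2\le\PP(B>d/2)\le2^d\ell^{-d/2}$. By Fano's inequality for neighbourhoods (Duchi and Wainwright, 2013), any estimator is at distance less than $r$ from $\beta^*$ with probability at most
\[
\frac{2nr^2I_f+\log2}{\log(1/\pi_0)}\le\frac{2nr^2I_f+\log2}{(d/4)\log(\ell/4)}\le\frac14,
\]
provided $p/d$ is large and $c$ is small. Resetting the weights adds at most $e^{-m/4}\le1/4$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 4.} Put $\alpha_1=2\alpha$ in setting (II) and $\alpha_1=0$ in setting (III). Then $\alpha_1\le\omega\le1/2$. We take $c\le1/2$, so that $r\le1/2$.

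\smallskip
{\it Step 1: the two laws.} Let $\beta^*=rv$ and $s_i=x_i^\top v$. Given $X$, assign each observation independently to one of three groups:
\begin{center}
\begin{tabular}{ccc}
\toprule
Group & Probability & Law of $\xi_i$\\
\midrule
1 & $\alpha_1$ & $N(0,1-r^2)$\\
2 & $\frac12\exp\{-s_i^2(\omega^{-2}-1)/2\}$ & $N(0,1-r^2\omega^2)$\\
3 & the remainder & $N(0,n^4)$\\
\bottomrule
\end{tabular}
\end{center}
Membership of group 1 is independent of $X$. Group 2 has total probability $\omega/2$, and within it $s_i\sim N(0,\omega^2)$. Therefore $y_i\sim N(0,1)$ in both groups 1 and 2. Their total probability is $\theta=\alpha_1+\omega/2\in[2\alpha,1/2]$.

The regular observations are taken from group 1 in setting (II) and from group 2 in setting (III). In either case that group has probability $2\alpha$ and the smallest variance. We let the $\varepsilon_i$ be i.i.d.\ normal with that variance, and choose $w_i^*\le1$ to produce the table.

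Let $\PP_1$ be the resulting law, averaged over $v$, after replacing $y_i=rs_i+\xi_i$ by $y_i=\xi_i$ in group 3. This replacement costs at most $nr/n^2\le1/n$ in total variation. Under $\PP_0$, let $y$ be independent of $X$, with i.i.d.\ entries from $\theta N(0,1)+(1-\theta)N(0,n^4)$. This is model \eqref{model} with $\beta^*=0$. Resetting the weights as above proves (1).

\smallskip
{\it Step 2: Hermite coefficients.} Let $Y_i$ consist of $y_i$ and the indicator of group 3. Under $\PP_0$, the indicator marks the second mixture component. Allowing the coefficients of $f$ to depend on $Y=(Y_i)$ only enlarges the class of polynomials. The law of $Y$ is the same under $\PP_0$ and under $\PP_1$ given $v$.

Let $\mathsf H_j$ be the orthonormal Hermite polynomials. Put $c_j(Y_i)=\E_1\{\mathsf H_j(s_i)\mid Y_i,v\}$, which does not depend on $v$, and $\chi_j=\E c_j(Y_i)^2$.

In group 3, $c_1=0$ by symmetry. The conditional mean of $s_i$ given $y_i$ is $ry_i$ in group 1 and $r\omega^2y_i$ in group 2. Since $y_i$ has the same law in these two groups,
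\begin{equation}\label{chi1}
\chi_1=r^2(\alpha_1+\omega^3/2)^2/\theta\le512\,r^2\alpha^{2\nu}.
\end{equation}

For $j\ge2$ we use Cram\'er's inequality $|\mathsf H_j(s)|\le1.09\,e^{s^2/4}$. Let $E$ be the event that observation $i$ is in group 1 or 2. As $\omega\le1/2$,
\[
\E\{\mathsf H_j(s_i)^21_E\}\le\alpha_1+\frac{\omega}{2}\cdot\frac{1.09^2}{\sqrt{1-\omega^2}}\le2\omega.
\]
By Jensen's inequality, this bounds the contribution of $E$ to $\chi_j$. In group 3, $c_j=-\E\{\mathsf H_j(s_i)1_E\}/(1-\theta)$, because $\E\mathsf H_j(s_i)=0$. So group 3 contributes at most $2\omega\theta/(1-\theta)\le2\omega$. Hence
\begin{equation}\label{chij}
\chi_j\le4\omega,\qquad j\ge2.
\end{equation}

{\it Step 3: the low-degree norm.} Given $v$ and $Y$, the $x_i$ are independent under $\PP_1$, and the part of $x_i$ orthogonal to $v$ is standard normal and independent of $s_i$. For a multi-index $\mu\in\mathbb N^p$ with $|\mu|=j$, the Hermite generating function therefore gives
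\[
\E_1\{\mathsf H_\mu(x_i)\mid Y,v\}=\sqrt{j!/\mu!}\;v^\mu c_j(Y_i),
\qquad\text{and}\qquad \sum_{|\mu|=j}\frac{j!}{\mu!}v^\mu v'^\mu=(v^\top v')^j .
\]
Expand $f$ in the Hermite basis of $X$. The term of degree zero has the same mean under both laws. Applying the Cauchy--Schwarz inequality to the other terms gives
\begin{equation}\label{ld}
|\E_1f-\E_0f|^2\le\{\E\,\Phi(B/d)-1\}\operatorname{Var}_0f,
\end{equation}
where $\Phi(z)$ is the power series $(1+\sum_{j\ge1}\chi_jz^j)^n$ truncated after degree $D$.

Put $\lambda=n\chi_1/d+8n\omega D/d^2$. By \eqref{chi1} and the bound on $D$, we have $\lambda\le(\log p)/6$ if $c$ is small. For $0\le z\le D/d\le1/2$, \eqref{chij} gives
\[
\Phi(z)\le\exp(n\chi_1z+8n\omega z^2)\le e^{\lambda dz}.
\]
The coefficients of $\Phi$ are nonnegative, so for $B>D$ we have $\Phi(B/d)\le(B/D)^D\Phi(D/d)\le e^{B+\lambda D}$. Thus $\Phi(B/d)\le e^{(1+\lambda)B}$ in all cases. Since $d/\ell\le2d^2/p\le2p^{-1/3}$,
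\[
\E\,\Phi(B/d)\le\big(1+e^{1+\lambda}/\ell\big)^d\le\exp\big(2e\,p^{-1/6}\big)\le1+Cp^{-1/6}.
\]
Together with \eqref{ld}, this proves (2). \hfill$\square$

\section{The convergence analysis of the inner iteration}

We follow the analysis of the nonconvex Frank--Wolfe method by Lacoste-Julien (2016), working on the event of Lemma 2(1). Any two points $\beta,\beta'$ of $\hb^{(t)}+r\cB$ satisfy
\[
Q:=\|X(\beta'-\beta)\|_2^2/h^2\le Cn\eta^2 .
\]
Since $|\psi|\le3/2$, the loss $\cL_h$ varies by at most $Cn\eta$ over this set. Since $|\psi'|\le2$,
\[
\cL_h\{\beta+s(\beta'-\beta)\}\le\cL_h(\beta)-s\Gamma+s^2Q,\qquad 0\le s\le1.
\]
The step $s=\min\{1,\Gamma/(2Q)\}$ therefore lowers the loss by at least $\min\{\Gamma/2,\Gamma^2/(4Q)\}$. While $\Gamma>\eta^2$, this is at least $c\eta^2/n$, so the loop ends after at most $Cn^2/\eta$ steps.

For $t<T$ we have $r_t/\sigma>n^{-1/2}$, and $1/\kappa\ge n^{-1/2}$ under the conditions of Theorem 1 or 2. Hence $\eta\ge n^{-1/2}$, and each stage takes $O(n^{5/2})$ steps. One step costs $O(np)$ operations, which gives $O(Tn^{7/2}p)$ in total.

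\end{document}
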